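# The Mean Busy Period of an M/M/1 Queue in a Reversible Environment: A Covariance Bound and Its Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Antunes, Fricker, Guillemin and Robert showed that, for a slightly perturbed $M/M/1$ queue, the covariance of the service rate governs the error of the Reduced Service Rate (RSR) approximation of the mean busy period. We study how much of this survives when the perturbation is not small. Let the service rate be a bounded non-negative function of a stationary ergodic Markov process, with covariance function $C$ and mean $\hat\mu$ larger than the arrival rate $\lambda$. Put $\Delta=\int_0^\infty C(u)\,du/(\hat\mu(\hat\mu-\lambda))$. If the environment is reversible, we prove that the mean busy period exceeds its RSR value by at most $3\Delta$. Three constructions limit any improvement. Every covariance function of a reversible environment, with finite slope at $0$, is realized with an excess exactly equal to $\Delta$. The constant $3$ cannot be replaced by a number below $4/3$. Without reversibility, the mean busy period can be infinite although the covariance is exponential.

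## 1. Introduction

This paper deals with an $M/M/1$ queue whose service rate at time $t$ is $\mu+\varepsilon p(X(t))$, where $(X(t))$ is a stationary Markov process. Such a queue describes elastic flows on a link whose capacity is partly taken by unresponsive traffic. The reduced service rate (RSR) approximation replaces the service rate by its mean $\hat\mu$. One would like to control its error through a quantity that can be measured, such as the covariance function $C$ of the service rate.

Antunes *et al.* [2] did this for small $\varepsilon$. Let $B$, $\widetilde B$ and $\widehat B$ be the busy periods of the unperturbed queue, the perturbed queue and the RSR queue. For bounded $p\ge0$, their result reads
$$
\mathbb E\widetilde B-\mathbb E\widehat B=\frac1\mu\int_0^\infty \mathbb E\big[(B-u)^+\big]\,C(u)\,du+o(\varepsilon^2).\tag{1}
$$
In this regime the service rate stays above the arrival rate. The expansion therefore says nothing about a link that is stable on average but overloaded from time to time.

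Queues with intermittent overload have mostly been studied for finite environments. Following Burman and Smith [3], Falin and Falin [5] and Dimitrov [4] obtained their heavy traffic behavior. In the formulation of Grosof *et al.* [7], the mean queue length is an explicit term plus a boundary term. The latter is bounded by the extreme values of the solution of a Poisson equation, which the covariance does not control. See also Mou and Maguluri [13], who use geometric mixing, and Hurtado-Lange and Grosof [9]. On the negative side, Hajek and He [8] and Andersen and Nielsen [1] showed that inputs with the same second order statistics can produce very different queues.

Our aim is to find how large the left-hand side of (1) can be when only $\lambda$, $\hat\mu$ and $C$ are known. The answer is expressed through
$$
\sigma^2=\int_0^\infty C(u)\,du,\qquad \Delta=\frac{\sigma^2}{\hat\mu(\hat\mu-\lambda)}.
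$$
For every ergodic *reversible* environment, every bounded non-negative service rate and every $\lambda<\hat\mu$, we prove that
$$
\mathbb E\widetilde B-\mathbb E\widehat B\le 3\Delta .
$$
This is an analogue, for correlated service, of Kingman's bound [10]. It covers birth and death environments and the Ornstein–Uhlenbeck process. It needs no spectral gap, and it is finite under the sole condition $\sigma^2<\infty$ of the central limit theorem of Kipnis and Varadhan [12]. We know of no earlier bound of this kind that depends on the environment only through $\hat\mu$ and $\sigma^2$.

We then give lower bounds, using servers that stop completely in some states. For each reversible covariance function with finite slope at $0$, an on–off server has excess exactly $\Delta$. The worst case for that covariance is thus determined within a factor $3$. On–off servers of this kind are not always the worst ones, since a three-state environment brings the ratio of the excess to $\Delta$ arbitrarily close to $4/3$ or above. We do not determine the best constant, which lies in $[4/3,3]$. A last example shows that no constant works without reversibility.

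Section 2 sets up the model. The upper bound is proved in Section 3 and the lower bounds in Section 4. Section 5 treats the number of customers, fast environments and heavy traffic. Standard facts on reversible processes are collected in the Appendix.

## 2. Model

### 2.1. Notation and Assumptions

The environment $(X(t))$ is a stationary ergodic Markov process with right-continuous paths in a Polish space. Its invariant distribution is $\nu$, and $\nu(f)=\int f\,d\nu$. The notation $\mathbb E_x$ refers to $X(0)=x$, and $\mathbb E$ to the stationary process.

Since $\varepsilon$ is not assumed small, we write $r(x)=\mu+\varepsilon p(x)$ for the service rate and set
$$
\hat\mu=\nu(r),\qquad q=r-\hat\mu,\qquad C(u)=\mathbb E\big[q(X(0))q(X(u))\big],\qquad \rho=\lambda/\hat\mu .
$$
We use the following assumptions.

- **(A1)** The function $r$ is measurable, bounded and non-negative.
- **(A2)** $0<\lambda<\hat\mu$.
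- **(R)** The process $(X(t))$ is reversible.

Assumptions (A1) and (A2) hold throughout. Assumption (R) holds everywhere except in Section 4.3. It implies $C\ge0$, so that $\sigma^2\in[0,\infty]$ is well defined.

**The queue.** Arrivals form a Poisson process with rate $\lambda$, independent of the environment. Given the environment, potential departures form an independent Poisson process with intensity $r(X(t))$. Let $Z(t)$ be the number of arrivals minus the number of potential departures in $(0,t]$. The busy period starting with one customer, with the environment at equilibrium, is
$$
\widetilde B=\inf\{t: Z(t)=-1\}.
$$
It is almost surely finite, because $Z(t)/t\to\lambda-\hat\mu<0$. The RSR value of its mean is $\mathbb E\widehat B=1/(\hat\mu-\lambda)$.

### 2.2. Reversing Time

Let $T_n=\inf\{t: Z(t)=n\}\le\infty$ and $R=\sup_t Z(t)$. The classical duality argument for ladder epochs relates these variables to the busy period.

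**Proposition 1.** *Under (R), for $\eta>0$,*
$$
\sum_{n\ge1}\mathbb E\, e^{-\eta T_n}=\lambda\int_0^\infty e^{-\eta t}\,\mathbb P(\widetilde B>t)\,dt .
$$
*In particular, $\mathbb E R=\lambda\,\mathbb E\widetilde B$.*

*Proof.* The finite $T_n$, $n\geq1$, are the arrival times at which $Z(t-)$ equals its past maximum. By the compensation formula, the left-hand side equals
$$
\lambda\int_0^\infty e^{-\eta t}\,\mathbb P\big(Z(t)\ge Z(s)\text{ for all }s\le t\big)\,dt .
$$
By (R), the right-continuous version of $(Z(t)-Z(t-s))_{s\le t}$ has the law of $(Z(s))_{s\le t}$. The probability above is therefore $\mathbb P(\widetilde B>t)$. Letting $\eta\downarrow0$ gives the last assertion. ∎

## 3. Busy period analysis: Upper bound

We assume $0<\sigma<\infty$, since the bound is trivial otherwise. We choose the time unit so that $\hat\mu=1$. Then $\lambda=\rho$, $r=1+q$ and $\Delta=\sigma^2/\delta$, where $\delta=1-\rho$.

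Let $-A$ be the generator of the environment in $L^2(\nu)$, let $\mathcal E$ be its Dirichlet form, and put $\|f\|=\mathcal E(f,f)^{1/2}$. The covariance enters only through the inequality
$$
|\nu(qf)|\le\sigma\|f\|,\tag{2}
$$
recalled in the Appendix.

For $\eta>0$ and $n\ge0$, define
$$
w_n(x)=\mathbb E_x e^{-\eta T_n},\qquad v_n=w_n-\rho^n,\qquad W_n=\sum_{k\ge n}w_k,\qquad V_n=\sum_{k\ge n}v_k .
$$
Thus $w_0=1$, $v_0=0$ and $|v_n|\le1$. The proof works with the four functions
$$
V=\sum_{n\ge1}v_n,\qquad Y=\sum_{n\ge1}\rho^nv_n,\qquad N=\sum_{n\ge1}v_n^2,\qquad D=\sum_{n\ge0}(v_{n+1}-v_n)^2 .
$$
The parameter $\eta$ only serves to make the series converge. Below, $o(1)$ refers to $\eta\downarrow0$ with everything else fixed. Proposition 1 gives
$$
\nu(V)\uparrow\rho\,(\mathbb E\widetilde B-\mathbb E\widehat B),\qquad \eta\,\nu(W_1)=\rho\,(1-\mathbb E e^{-\eta\widetilde B})=o(1).\tag{3}
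$$

**Lemma 2.** *For $n\ge1$,*
$$
Aw_n=\rho(w_{n-1}-w_n)+r(w_{n+1}-w_n)-\eta w_n,\tag{4}
$$
$$
Av_n=\rho(v_{n-1}-v_n)+r(v_{n+1}-v_n)-\delta\rho^nq-\eta w_n,\tag{5}
$$
$$
AV_n=\rho v_{n-1}-rv_n-\rho^nq-\eta W_n.\tag{6}
$$
*Moreover,*
$$
\delta\,\nu(V)=-\nu(qV)-\eta\sum_{n\ge1}n\,\nu(w_n).\tag{7}
$$

*Proof.* Generate the jumps of $Z$ by thinning a Poisson process with rate $\Lambda=\rho+\sup r$, independent of the environment. The Markov property at its first point gives
$$
w_n=(\Lambda+\eta+A)^{-1}\big(\rho w_{n-1}+rw_{n+1}+(\Lambda-\rho-r)w_n\big).
$$
Hence $w_n$ is in the domain of $A$ and (4) holds. Substituting $w_n=v_n+\rho^n$ gives (5).

The time $T_n$ is at least the $n$th arrival time, so $w_n\le(\rho/(\rho+\eta))^n$. Thus $v_n$ and $Av_n$ decay geometrically in the uniform norm, and $\|v_n\|$ decays geometrically too. Since $A$ is closed, (5) may be summed from $n$ to infinity, which gives (6). Finally, integrate (6) against $\nu$, use $\nu(AV_n)=\nu(q)=0$, and sum over $n$ to obtain (7). ∎

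In view of (2), (3) and (7), it suffices to bound $\|V\|$. This takes three estimates. The first two use the identity
$$
\sum_{n\ge1}v_nv_{n-1}=\sum_{n\ge1}v_nv_{n+1}=N-D/2 .\tag{8}
$$

**Lemma 3.** *We have*
$$
\sum_{n\ge1}\|v_n\|^2+\tfrac12\,\nu\big((r+\rho)D\big)\le-\delta\,\nu(qY)+o(1),\tag{9}
$$
$$
\|Y\|\le\frac{\rho^2\sigma}{1+\rho}+o(1).\tag{10}
$$

*Proof.* Multiply (5) by $v_n$, integrate, sum over $n$ and use (8). Since $w_nv_n\ge-\rho^n$, the term containing $\eta$ contributes at most $\eta\rho/\delta$. This proves (9). By the Cauchy–Schwarz inequality, (9) and (2),
$$
\|Y\|^2\le\frac{\rho^2}{1-\rho^2}\sum_{n\ge1}\|v_n\|^2\le\frac{\rho^2\sigma}{1+\rho}\,\|Y\|+o(1),
$$
and (10) follows. ∎

The second estimate exchanges the linear quantity $V$ for the quadratic quantity $N$. It depends in an essential way on the symmetry of $A$.

**Lemma 4.** *We have*
$$
\|V\|^2+\eta\,\nu(V^2)+2\,\nu\big((r-\rho)N\big)\le-2\,\nu(qY)+o(1).\tag{11}
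$$

*Proof.* By symmetry,
$$
\|V_n\|^2-\|V_{n+1}\|^2=\nu\big(v_n(AV_n+AV_{n+1})\big).
$$
Summing over $n\ge1$ and using (6) and (8), we get
$$
\|V\|^2=\nu\big((\rho-r)(2N-D/2)\big)-(1+\rho)\,\nu(qY)-\eta\sum_{n\ge1}\nu\big(v_n(W_n+W_{n+1})\big).
$$
Since $W_n=V_n+\rho^n/\delta$,
$$
\sum_{n\ge1}v_n(W_n+W_{n+1})=V^2+\frac{1+\rho}{\delta}\,Y,
$$
where $|Y|\le\rho/\delta$. The left-hand side of (11) therefore equals
$$
\tfrac12\,\nu\big((r-\rho)D\big)-(1+\rho)\,\nu(qY)+o(1).
$$
By (9), the first term is at most $-\delta\,\nu(qY)+o(1)$, and $\delta+1+\rho=2$. ∎

To close the argument, we bound $\|N\|$ in terms of $\|V\|$. For this we use $N$ itself as a weight.

**Lemma 5.** *The function $N$ is in the domain of $\mathcal E$, and*
$$
3\|N\|^2+\|V\|^2\le4\,\mathcal E(N,V-Y)-2\,\nu(qY)+o(1).\tag{12}
$$

*Proof.* We bound
$$
J=\sum_{n\ge1}\nu\big(N\,(w_n-1)\,Aw_n\big)
$$
from both sides. Note that
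$$
\sum_{n\ge1}w_n=V+\frac{\rho}{\delta},\qquad \sum_{n\ge1}w_n^2=N+2Y+\frac{\rho^2}{1-\rho^2}.\tag{13}
$$

*Upper bound.* The inequality $(a-1)(b-a)\le\frac12[(b-1)^2-(a-1)^2]$ gives, by telescoping,
$$
\sum_{n\ge1}(w_n-1)(w_{n-1}-w_n)\le-\tfrac12,\qquad \sum_{n\ge1}(w_n-1)(w_{n+1}-w_n)\le\tfrac12 .
$$
By (13),
$$
N\sum_{n\ge1}w_n(1-w_n)\le N\Big(V-N+\frac{3\rho}{\delta}\Big)\le\frac{V^2}4+\frac{3\rho}{\delta}N .
$$
Also $N\le W_1+\rho/\delta$, so $\eta\,\nu(N)=o(1)$ by (3). Using (4), $r\ge0$ and then (11), we obtain
$$
J\le\tfrac12\,\nu\big((r-\rho)N\big)+\tfrac\eta4\,\nu(V^2)+o(1)\le-\tfrac14\|V\|^2-\tfrac12\,\nu(qY)+o(1).\tag{14}
$$

*Lower bound.* Fix $t>0$ and write
$$
\nabla f=f(X(t))-f(X(0)),\qquad \bar f=\tfrac12\big(f(X(t))+f(X(0))\big),
$$
so that $\nabla(fg)=\bar f\,\nabla g+\bar g\,\nabla f$. In particular $\nabla N=2\sum_n\bar v_n\nabla v_n$.

This has two consequences. First, $|\nabla N|\le2\sum_n|\nabla v_n|$, so $N$ is in the domain of $\mathcal E$ by fact (a) of the Appendix. Second, since $\sum_n(\bar v_n)^2\le\bar N$,
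$$
(\nabla N)^2\le4\bar N\sum_{n\ge1}(\nabla v_n)^2 .
$$
The product rule and (13) now give
$$
\begin{aligned}
\sum_{n\ge1}\nabla\big(N(w_n-1)\big)\nabla w_n&=\bar N\sum_{n\ge1}(\nabla v_n)^2+\nabla N\;\nabla\Big(\frac N2+Y-V\Big)\\
&\ge\tfrac34(\nabla N)^2-\nabla N\;\nabla(V-Y).
\end{aligned}
$$
Take expectations, divide by $2t$ and let $t\downarrow0$. The limit can be taken term by term, by fact (b) of the Appendix and the geometric decay of $Aw_n$. This yields
$$
J\ge\tfrac34\|N\|^2-\mathcal E(N,V-Y).
$$
Together with (14), this proves (12). ∎

**Proposition 6.** *We have $\limsup_{\eta\downarrow0}\|V\|\le3\rho\sigma$.*

*Proof.* Put $a=\|V\|/(\rho\sigma)$, $b=\|N\|/(\rho\sigma)$ and $y=1/(1+\rho)\in(1/2,1)$. By (10) and (2),
$$
\|Y\|\le\rho\sigma(1-y)+o(1),\qquad |\nu(qY)|\le\rho^2\sigma^2y+o(1).
$$
Since $r-\rho=\rho q+\delta r\ge\rho q$ and $N\ge0$, we also have $\nu((r-\rho)N)\ge-\rho\sigma\|N\|$. Inequalities (11) and (12) become
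$$
a^2\le2b+2y+o(1),\qquad 3b^2+a^2\le4b\,\big(a+1-y+o(1)\big)+2y+o(1).
$$
These force $a$ and $b$ to remain bounded. Any limit point $(a,b)$ satisfies
$$
b\ge b_0:=\frac{a^2}2-y,\qquad \Theta(b):=3b^2-4b(a+1-y)+2b_0\le0 .
$$
Suppose that $a>3$. Then $b_0>\frac23(a+1-y)$, so $\Theta$ is increasing on $[b_0,\infty)$. Hence
$$
\Theta(b)\ge\Theta(b_0)=b_0\Big(\frac32a^2-4a-2+y\Big)>b_0\Big(y-\frac12\Big)>0,
$$
a contradiction. ∎

By (7) and (2), $\delta\,\nu(V)\le\sigma\|V\|$. Letting $\eta\downarrow0$, using (3) and restoring the time unit, we obtain the main result of this section.

**Theorem 7 (Upper bound).** *Under (A1), (A2) and (R),*
$$
\mathbb E\widetilde B-\mathbb E\widehat B\le3\Delta=\frac{3}{\hat\mu(\hat\mu-\lambda)}\int_0^\infty C(u)\,du .
$$

## 4. Busy period: Lower bounds

We examine in turn the dependence on $C$, the constant and the reversibility assumption in Theorem 7.

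### 4.1. A Prescribed Covariance

Under (R), the covariance has the form $C(u)=\int_{(0,\infty)}e^{-au}\zeta(da)$ for a finite measure $\zeta$; see the Appendix. Call a function of this form *admissible* if $\zeta\neq0$ and its slope at $0$ is finite, that is, $\int a\,\zeta(da)<\infty$. Every non-constant rate on a finite reversible chain has an admissible covariance.

The next construction combines two classical tools: the realization of a completely monotone function as a return probability (Kingman [11]) and the completion times of Gaver [6].

**Proposition 8.** *Let $\hat\mu>0$ and let $C$ be admissible. There is an ergodic reversible environment, with a two-valued rate $r\ge0$ of mean $\hat\mu$ and covariance $C$, such that for all $0<\lambda<\hat\mu$,*
$$
\mathbb E\widetilde B-\mathbb E\widehat B=\Delta\in(0,\infty].
$$

*Proof.* Put $\pi=\hat\mu^2/(\hat\mu^2+C(0))$ and $g(u)=\pi(1+C(u)/\hat\mu^2)$, so that $g(0)=1$. Let $G$ be the Laplace transform of $g$.

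A Stieltjes function is a function of the form $c_0/s+c_1+\int_{(0,\infty)}\gamma(d\beta)/(s+\beta)$, with $c_0,c_1\ge0$ and $\gamma$ a positive measure. The function $G$ is of this form. If $G$ is a non-zero Stieltjes function, then so is $1/(sG(s))$ [15, Theorems 6.2 and 7.3]. Since $sG(s)$ tends to $\pi$ at $0$ and to $1$ at infinity,
$$
\frac1{sG(s)}=1+\int\frac{\gamma(d\beta)}{s+\beta},\qquad \int\frac{\gamma(d\beta)}\beta=\frac1\pi-1.\tag{15}
$$
The total mass of $\gamma$ is $\lim_{s\to\infty}s\,(1/(sG(s))-1)=-g'(0)$, which is finite.

Let $(X(t))$ jump from $0$ to $d\beta$ at rate $\gamma(d\beta)$, and from $\beta>0$ to $0$ at rate $\beta$. This process is ergodic, and reversible for the probability $\nu$ with $\nu(\{0\})=\pi$ and $\nu(d\beta)=\pi\gamma(d\beta)/\beta$ on $(0,\infty)$. By renewal at the returns to $0$, the Laplace transform of $\mathbb P_0(X(u)=0)$ is
$$
\Big(s+\int\frac{s}{s+\beta}\,\gamma(d\beta)\Big)^{-1}=G(s).
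$$
Hence $\mathbb P_0(X(u)=0)=g(u)$, and $r=(\hat\mu/\pi)\mathbf 1_{\{0\}}$ has mean $\hat\mu$ and covariance $C$.

Let $U$ be the hitting time of $0$. By (15) and monotone convergence,
$$
\frac{\pi\sigma^2}{\hat\mu^2}=\lim_{s\downarrow0}\frac{sG(s)-\pi}{s}=\pi^2\int\frac{\gamma(d\beta)}{\beta^2}=\pi\,\mathbb EU .
$$
Services end only in state $0$. After time $U$, the successive service durations, interruptions included, are therefore i.i.d. with mean $(\pi/\hat\mu)(1+\int\gamma(d\beta)/\beta)=1/\hat\mu$. So $\widetilde B$ is an $M/G/1$ busy period with initial delay $U$, and
$$
\mathbb E\widetilde B=\frac{\mathbb EU+1/\hat\mu}{1-\rho}=\mathbb E\widehat B+\Delta .\qquad∎
$$

The integral in (1) is always finite, whereas the excess in Proposition 8 is infinite when $C$ is not integrable. Thus no constant multiple of the second order term of (1) is an upper bound for all perturbation sizes.

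### 4.2. The Constant

Proposition 8 might suggest that Theorem 7 holds with constant $1$. This is not so.

**Proposition 9.** *For every $K<4/3$, there are a birth and death environment on three states and rates satisfying (A1) and (A2) such that $\mathbb E\widetilde B-\mathbb E\widehat B>K\Delta$.*

*Proof.* Let $0<\xi<1/2$. On $\{0,1,2\}$, take $\nu=(1-2\xi^2,\xi^2,\xi^2)$ and the birth and death generator $Q$ given by
$$
\nu_0Q_{01}=\nu_1Q_{10}=1,\qquad \nu_1Q_{12}=\nu_2Q_{21}=\frac1{2\xi^2}.
$$
Put $\phi=(\xi,1,1-\xi)$ and $c=Q\phi/\phi$. Explicitly,
$$
\nu_0c_0=\frac{1-\xi}\xi,\qquad \nu_1c_1=-(1-\xi)-\frac1{2\xi},\qquad \nu_2c_2=\frac1{2\xi(1-\xi)} .
$$
Choose $\lambda=-c_1$ and $r=\lambda+c\ge0$. Then
$$
d:=\hat\mu-\lambda=\frac{(1-\xi)^2}\xi+\frac1{2(1-\xi)}>0,
$$
and $\xi d\to1$ as $\xi\to0$.

We first compute $\sigma^2$. We have $q=c-d$, and $\sigma^2=\|h\|^2$ where $-Qh=q$. This equation gives $h_1-h_0=\nu_1q_1+\nu_2q_2$ and $h_2-h_1=2\xi^2\nu_2q_2$. Hence, as $\xi\to0$,
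$$
\sigma^2=(\nu_1q_1+\nu_2q_2)^2+2\xi^2(\nu_2q_2)^2\longrightarrow\frac14+\frac12=\frac34 .
$$

Next, let $z(t)=-\int_0^tc(X(s))\,ds$, which tends to $-\infty$. Since $Q\phi=c\phi$, the process $\phi(X(t))e^{z(t)}$ is a martingale. It is bounded until $z$ reaches a given level $\ell>0$, and it tends to $0$. As $\phi\le1$, optional stopping gives
$$
\mathbb P(\sup z\ge\ell)\ge e^{-\ell}\nu(\phi)\ge\xi e^{-\ell}.
$$
Thus $\mathbb E\sup z\ge\xi$.

Now drive the queue by $(X(\alpha t))$. Then $\Delta=\sigma^2/(\alpha\hat\mu d)$ and $\mathbb E[Z(t)\mid X]=z(\alpha t)/\alpha$. Proposition 1 and Jensen's inequality give $\lambda\,\mathbb E\widetilde B=\mathbb ER\ge\xi/\alpha$. Since $\mathbb E\widehat B$ does not depend on $\alpha$,
$$
\liminf_{\alpha\downarrow0}\frac{\mathbb E\widetilde B-\mathbb E\widehat B}{\Delta}\ge\frac{\hat\mu}\lambda\cdot\frac{\xi d}{\sigma^2}\ge\frac{\xi d}{\sigma^2}.
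$$
The last expression tends to $4/3$ as $\xi\to0$. ∎

### 4.3. Non-Reversible Environments

The last example uses the standard pairwise independent signs given by a random Walsh function. Its mechanism is that every dyadic scale contributes to the mean. The same mechanism underlies the lower bounds of Pătraşcu and Thorup [14] for linear probing.

**Proposition 10.** *For every $\alpha>0$, there are an irreducible positive recurrent Markov chain on a countable set and a function $p$ with values $\pm1$, mean $0$ and covariance $e^{-\alpha u}$, such that $\mathbb E\widetilde B=\infty$ whenever $0<\mu-\lambda<\varepsilon\le\mu$.*

The threshold $\mu-\lambda$ cannot be lowered. For $\varepsilon<\mu-\lambda$, comparison with a constant rate gives $\mathbb E\widetilde B\le1/(\mu-\varepsilon-\lambda)$.

*Proof.* A state is a triple $(k,a,i)$ with $k\ge1$, $a=(a_0,\dots,a_k)\in\{0,1\}^{k+1}$ and $0\le i<2^k$. Let $i_1,\dots,i_k$ be the binary digits of $i$, least significant first, and set
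$$
p(k,a,i)=(-1)^{a_0+a_1i_1+\dots+a_ki_k}.
$$
The chain jumps at rate $\alpha$. If $i<2^k-1$, then $i$ increases by one. Otherwise a new block $(k',a',0)$ begins, where $k'$ is drawn with probability proportional to $2^{-k'}(k')^{-2}$ and $a'$ is uniform. Blocks have finite mean length, so the chain is positive recurrent. Under $\nu$, the law of $k$ is proportional to $k^{-2}$, and given $k$ the variables $a$ and $i$ are independent and uniform.

Averaging over the vectors $a$ shows that each sign has mean zero and that the signs at two different steps are uncorrelated. The covariance at lag $u$ is therefore the probability $e^{-\alpha u}$ that no jump occurs.

For $j\ge1$, consider the initial states with
$$
k>j,\qquad a_1=\dots=a_{j+1}=0,\qquad i_{j+1}=0,\qquad p=-1 .
$$
They have probability $2^{-j-3}\nu(k>j)$, which is of order $2^{-j}/j$. From such a state, $p$ remains equal to $-1$ during the next $2^j$ jumps. These jumps take longer than $t_j=2^{j-1}/\alpha$ with a probability bounded away from $0$.

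During that time, $Z$ is a random walk with upward rate $\lambda$ and downward rate $\mu-\varepsilon<\lambda$. Such a walk never hits $-1$ with probability $1-(\mu-\varepsilon)/\lambda>0$. Hence $\mathbb P(\widetilde B>t_j)\ge\kappa2^{-j}/j$ for some $\kappa>0$, and
$$
\mathbb E\widetilde B\ge\sum_{j\ge1}\frac{t_j}2\,\mathbb P(\widetilde B>t_j)=\infty .\qquad∎
$$

Combining these constructions with Theorem 7 gives the following statement.

**Theorem 11.** *Let $0<\lambda<\hat\mu$ and let $C$ be admissible. Over all ergodic reversible environments and bounded rates $r\ge0$ with mean $\hat\mu$ and covariance $C$,*
$$
\Delta\le\sup\big(\mathbb E\widetilde B-\mathbb E\widehat B\big)\le3\Delta .
$$
*All these queues have a finite mean busy period if and only if $C$ is integrable. The smallest constant that can replace $3$ in Theorem 7 lies in $[4/3,3]$, and no finite constant is valid without (R).*

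## 5. Applications

### 5.1. Number of Customers

By Loynes' representation and reversibility, the stationary number of customers $\widetilde L$ has the law of $R$. Proposition 1 and Theorem 7 then give the following bound.

**Corollary 12.** *Under (A1), (A2) and (R),*
$$
\mathbb E\widetilde L\le\frac\rho{1-\rho}\Big(1+\frac{3\sigma^2}{\hat\mu}\Big).
$$

### 5.2. Fast Environments and Heavy Traffic

In [2], the effect of accelerating the environment is computed for the coefficient of $\varepsilon^2$. For reversible environments, the estimates of Section 3 give the behavior of the mean itself, for any perturbation size.

**Proposition 13.** *Assume (A1), (A2), (R) and $0<\sigma^2<\infty$. For $s>0$, put*
$$
\theta(s)=\sigma^{-2}\int_0^\infty(1-e^{-su})\,C(u)\,du .
$$
*Then*
$$
\left|\frac{\mathbb E\widetilde B-\mathbb E\widehat B}\Delta-1\right|\le4\sqrt{\theta(s)}+\frac{\sup|q|}{s\,\sigma}\sqrt{2(\hat\mu-\lambda)} .
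$$

*Proof.* The statement does not depend on the time unit, so we use the notation of Section 3.

We first show that the last term of (7) is $o(1)$. Each summand $\eta n\,\mathbb Ee^{-\eta T_n}$ tends to $0$ and is at most $\mathbb E(n/T_n)$. Let $\Gamma_n\le T_n$ be the $n$th arrival time. For $n\ge2$,
$$
\mathbb E\frac n{T_n}\le2\rho\,\mathbb P(T_n<\infty)+\mathbb E\Big[\frac n{\Gamma_n};\,\Gamma_n\le\frac n{2\rho}\Big].
$$
The first term is summable because $\mathbb ER<\infty$ by Theorem 7. The second equals $\frac{n\rho}{n-1}\mathbb P(\Gamma_{n-1}\le n/(2\rho))$ and decays geometrically. By dominated convergence, (3) and (7),
$$
\rho\delta\,(\mathbb E\widetilde B-\mathbb E\widehat B)=-\lim_{\eta\downarrow0}\nu(qV).\tag{16}
$$

Let $\varphi=(s+A)^{-1}q$. Then $q=A\varphi+s\varphi$ and $|\varphi|\le\sup|q|/s$. By symmetry and (6) with $n=1$,
$$
-\nu(qV)=\rho\,\nu(\varphi q)+\nu(\varphi rv_1)+\eta\,\nu(\varphi W_1)-\nu(s\varphi V).
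$$
We estimate the four terms.

- The first equals $\rho\sigma^2(1-\theta(s))$.
- Since $v_1^2\le D$, Lemma 3 gives $\nu(rv_1^2)\le2\delta\rho^2\sigma^2+o(1)$. As $\nu(r)=1$, the second term is at most $s^{-1}\sup|q|\,\rho\sigma\sqrt{2\delta}+o(1)$ in absolute value.
- The third is $o(1)$ by (3).
- The spectral measure of $s\varphi$ is $(s/(s+a))^2\zeta(da)$, and
$$
\int\frac{s^2\,\zeta(da)}{a(s+a)^2}\le\int\frac{s\,\zeta(da)}{a(s+a)}=\sigma^2\theta(s).
$$
By fact (c) of the Appendix and Proposition 6, the fourth term is at most $3\rho\sigma^2\sqrt{\theta(s)}+o(1)$ in absolute value.

Insert these estimates in (16), divide by $\rho\sigma^2$ and use $\theta\le\sqrt\theta$. ∎

**Corollary 14.** *Fix an environment and a rate satisfying (A1), (R) and $0<\sigma^2<\infty$. For $0<\lambda<\hat\mu$, let $\widetilde B_\alpha$ be the busy period in the environment $(X(\alpha t))$. As $(\hat\mu-\lambda)/\alpha\to0$,*
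$$
\mathbb E\widetilde B_\alpha-\mathbb E\widehat B\sim\frac{\sigma^2}{\alpha\,\hat\mu(\hat\mu-\lambda)} .
$$

*Proof.* Apply Proposition 13 to the accelerated environment, with $\alpha s$ in place of $s$. The bound becomes
$$
4\sqrt{\theta(s)}+\frac{\sup|q|}{s\sigma}\sqrt{\frac{2(\hat\mu-\lambda)}{\alpha}} .
$$
Take the limit, and then let $s\downarrow0$, so that $\theta(s)\to0$. ∎

For $\alpha=1$ this gives $(1-\rho)\,\mathbb E\widetilde L\to1+\sigma^2/\hat\mu$ as $\lambda\uparrow\hat\mu$. This limit is known for finite environments [4, 5, 7]. Here it holds for every ergodic reversible environment with bounded rate and integrable covariance. By Proposition 10, both the heavy traffic limit and the fast environment limit can fail without reversibility.

## 6. Appendix: Some useful facts on reversible Markov processes

Under (R), the semigroup $P_t=e^{-tA}$ is self-adjoint in $L^2(\nu)$ and $A\ge0$. The Dirichlet form is $\mathcal E(f,g)=\nu(A^{1/2}f\,A^{1/2}g)$. It equals $\nu(fAg)$ when $g$ is in the domain of $A$. Put
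$$
\mathcal E_t(f,g)=\frac1t\,\nu\big(f(g-P_tg)\big)=\frac1{2t}\,\mathbb E\big[(f(X(t))-f(X(0)))\,(g(X(t))-g(X(0)))\big].
$$
The following facts are consequences of the spectral theorem.

**(a)** As $t\downarrow0$, $\mathcal E_t(f,f)$ increases. Its limit is finite exactly when $f$ is in the domain of $\mathcal E$. On that domain, $\mathcal E_t(f,g)\to\mathcal E(f,g)$.

**(b)** If $f\in L^2(\nu)$ and $g$ is in the domain of $A$, then $\mathcal E_t(f,g)\to\nu(fAg)$ and $\mathcal E_t(f,g)^2\le\nu(f^2)\,\nu((Ag)^2)$.

**(c)** If $f$ has spectral measure $\zeta_f$ with $\int a^{-1}\zeta_f(da)<\infty$, then for $g$ in the domain of $\mathcal E$,
$$
\nu(fg)^2\le\mathcal E(g,g)\int a^{-1}\zeta_f(da).
$$

Let $\zeta$ be the spectral measure of $q$. It has no atom at $0$, because $\nu(q)=0$ and the environment is ergodic. Then $C(u)=\int e^{-au}\zeta(da)$ and $\sigma^2=\int a^{-1}\zeta(da)$, so (c) gives (2).
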